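# Online Learning from Labelers Who Steer Their Own Questions in LLM Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online fine-tuning of a large language model (LLM), the aggregated feedback trains the policy, and the policy generates the next responses to be compared. A labeler who competes for aggregation weight can therefore misreport now to obtain more favorable questions later. Existing truthful no-regret mechanisms do not account for this. We show that the number of customer verdicts observed per comparison decides whether it can be prevented. With one verdict, every truthful weighting mechanism has regret $\Omega(T/\beta^2)$ over $T$ time slots in a one-parameter direct preference optimization loop with regularization $\beta\ge1$. For a fixed number of labelers, we give a mechanism whose long-run average regret matches this order. With a second, independent verdict, we give a strictly truthful mechanism with regret $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$ for $N$ labelers. It works for every training rule that keeps the policy within a constant likelihood ratio of the reference policy.

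## I. Introduction

Hao and Duan [1] model online reinforcement learning from human feedback (RLHF) as a game. In each time slot, the latest policy generates pairs of responses and labelers report their preferences. A weighted average of the reports trains the next policy by direct preference optimization (DPO) [3]. The system then observes the customers' realized preferences, which we call *verdicts*, and reweighs the labelers. Each labeler wants a large cumulative weight. A multiplicative update is proposed in [1], [2] to obtain truthful reports and regret $\mathcal O(\sqrt T)$.

The truthfulness proof in [1] treats the future comparisons as given. In the model, however, they come from a policy that the labeler's own report has helped to train. A labeler who judges long answers confidently can overstate his liking for them, so that he is asked about long answers more often. This leads to our first question.

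- *Q1. Can a weighting mechanism be truthful and have sublinear regret when reports change the future questions?*

Work on selfish experts fixes the questions in advance. This includes mechanisms for unnormalized weights [4], for myopic experts [5], and for approximate truthfulness [6]. For exact truthfulness with forward-looking experts, Komiyama et al. [8] build on the lotteries of [7] to obtain regret $\mathcal O(\sqrt{NT}\log T)$. Kleine Buening et al. [9] study labelers who manipulate an RLHF policy, but with offline queries. We prove that the answer to Q1 is negative, and we find the order of the unavoidable regret.

Predictors who can affect their environment are known to favor predictable situations [10]–[12]. Three remedies are known for paid forecasters: inverse-probability weighting [13], zero-sum scores for predictors with the same beliefs [14], and unbiased estimates of a divergence [15] (see also [16]). None of them settles our problem, because here the reward is the aggregation weight itself. Low regret requires giving weight to whoever does best on the questions actually asked, and this rewards a labeler for steering toward questions on which he expects his rivals to fail. Our second question is therefore:

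- *Q2. What additional feedback makes truthfulness and sublinear regret compatible again?*

We show that it suffices to ask a second customer about the same comparison, even in a vanishing fraction of the slots. As far as we know, this gives the first exactly truthful no-regret weighting mechanism for labelers who influence their own future questions. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model of On-Policy Fine-Tuning

There are $N\ge2$ labelers and $T\ge3$ slots. A *comparison* $z=(x,y,y')$ consists of a prompt and two responses, and belongs to a finite set $\mathcal Z$. We use one comparison per slot and discuss batches at the end of Section IV. Slot $t$ begins with a probability vector $w^t$ of weights and has the three stages of [1].

*Stage I. Preference Feedback.* The system draws $z^t$ from the law $\mu^t$ induced by its current policy $\pi_{t-1}$. Labeler $i$ has a private preference function $\mathcal P_i^t:\mathcal Z\to[0,1]$, fixed in advance. He sees $z^t$ and reports $r_i^t\in[0,1]$. The truthful report is $\mathcal P_i^t(z^t)$.

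*Stage II. Aggregation and Policy Optimization.* The system forms $a^t=\langle w^t,r^t\rangle$ and trains $\pi_t$ on the comparisons and aggregates so far. Let $\nu^t$ be the law that $z^t$ would have under the reference policy $\pi_{\rm ref}=\pi_0$. We call the training loop *$\Lambda$-bounded* if always

$$\nu^t/\Lambda\le\mu^t\le\Lambda\nu^t .$$

For example, if responses are sampled independently and $|\beta\ln(\pi_t/\pi_{\rm ref})|\le B$, one can take $\Lambda=e^{2B/\beta}$. The case $\Lambda=1$ means that reports have no effect on the questions. The system knows its policies, so it can evaluate $\mu^t/\nu^t$.

*Stage III. Reweighing.* A public verdict $p^t\sim\mathrm{Bernoulli}(q^t(z^t))$ arrives. The functions $q^t:\mathcal Z\to[0,1]$ are arbitrary, unknown and fixed in advance. In the *two-verdict model*, the system may also request a conditionally independent copy $\tilde p^t$. A *mechanism* is a Borel rule, possibly randomized, that chooses the next weights from the history.

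The regret is

$$R(T)=\sup_{\mathcal P,q}\ \mathbb E\Big[\sum_{t=1}^T(a^t-p^t)^2-\min_{k}\sum_{t=1}^T\big(\mathcal P_k^t(z^t)-p^t\big)^2\Big],$$

evaluated under truthful reports.

### B. Dynamic Bayesian Game Formulation

As in [1], labeler $i$ believes that verdicts follow his own preferences, that is, $q^t=\mathcal P_i^t$. He maximizes the expectation of $u_i=\sum_t w_i^t$. His report may depend on the comparisons and verdicts he has seen.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, for every preference profile and every $i$, truthful reporting maximizes labeler $i$'s expected $u_i$ when the others report truthfully. It is *strictly truthful* if the truthful report is the only optimal one after every history in every slot $t<T$.

**Definition 2 (Efficiency).** A mechanism is *efficient* if $R(T)/T\to0$.

We measure influence by normalized weights, as in [5], [6], [8], whereas [1] sums unnormalized weights. Section III-A explains this choice.

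## III. Two Benchmark Schemes: Multiplicative Weights and Arbitrary One-Verdict Mechanisms

Both negative results use the following small instance of DPO.

**Definition 3 (DPO Loop).** The policies are $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)e^{\theta f(x,y)}$ with $|\theta|\le1/\beta$, where $f$ is a binary feature such as "the answer is long."

- Odd slots use a prompt with two responses, whose features are $1,0$.
- Even slots use a prompt with three responses, whose features are $1,0,0$ and whose reference probabilities are $\frac15,\frac25,\frac25$.

A pair consists of two independent samples from the policy, conditioned to be distinct and listed in the order above. The next policy minimizes the current slot's DPO loss

$$-a^t\ln\sigma(h)-(1-a^t)\ln\sigma(-h),\qquad h=\beta\ln\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)}-\beta\ln\frac{\pi_\theta(y'|x)}{\pi_{\rm ref}(y'|x)} .$$

Here $\sigma$ is the logistic function, and ties go to $\theta=0$.

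An odd slot has only one possible comparison, and there $h=\beta\theta$. Call an even-slot comparison *type $+$* if it contains the response with feature 1, and *type $-$* otherwise. Type $+$ has probability $\sigma(\theta)$. After an odd slot with aggregate $a$, this probability is

$$g(a)=\sigma\Big(\tfrac1\beta\,\mathrm{clip}_{[-1,1]}\ln\tfrac a{1-a}\Big).\tag{1}$$

The loop is $\Lambda$-bounded with $\Lambda=(1+e^{1/\beta})/2$.

### A. Benchmark 1: Multiplicative Weights

The mechanism of [1] takes $w_i^t\propto W_i^t$, where $W_i^1=1$ and $W_i^{t+1}=W_i^t(1-\alpha(r_i^t-p^t)^2)$.

**Proposition 1.** *In the DPO loop, for all $\beta>0$ and $\alpha\in(0,1)$, there is a preference profile at which a labeler strictly increases $\mathbb E\sum_tW_i^t$ by misreporting.*

The unnormalized utility admits a purely formal repair. Multiply every $W_i^t$ by the common likelihood ratio $\prod_{s<t}\nu^s(z^s)/\mu^s(z^s)$. The expected weights become those of the loop with $\mu^t=\nu^t$, where the proof in [1] is valid. Yet no aggregate changes, and neither does anyone's influence on it. We use normalized weights to exclude such repairs.

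### B. Benchmark 2: Any Mechanism with One Verdict

A bounded Borel function $S:[0,1]\times\{0,1\}\to\mathbb R$ is *proper* if, for each $b$, the report $r=b$ maximizes $\mathbb E_{p\sim\mathrm{Bernoulli}(b)}S(r,p)$. Consider the following laws of a pair $(r,p)$.

- $C_b$: $r=b$ and $p\sim\mathrm{Bernoulli}(b)$.
- $M_+$: $p=0$ and $r$ has density $r^{-2}$ on $(\frac12,1)$. Its image under $(r,p)\mapsto(1-r,1-p)$ is $M_-$.
- $D_+=\frac12(C_1+M_+)$ and $D_-=\frac12(C_0+M_-)$.

**Lemma 1.** *Every proper $S$ has the same expectation under $D_+$, $D_-$ and $C_{1/2}$.*

The report is always above $\frac12$ under $D_+$ and always below it under $D_-$. The two laws thus push DPO in opposite directions, although no proper score separates them. Truthfulness forces a labeler's continuation value to be proper, including the effect of his report on later questions. This gives the following bound.

**Theorem 1.** *In the DPO loop with one verdict, for all $N\ge2$, $\beta>0$ and even $T$, every truthful mechanism has*

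$$R(T)\ge\frac{T}{4608}\tanh^2\frac1{2\beta}.$$

The proof uses the incentives of only one labeler. All the others report $\frac12$ throughout.

## IV. Audited Aggregation Mechanisms: New Design and Analysis

### A. An Audit That Cannot Be Steered

Both of our mechanisms use the following audit. It combines the one-expert lottery of [7], [8] with a rejection-sampling form of the reweighting in [13].

**Definition 4 (Audit at Rate $\varphi\in(0,1]$).** After the reports of slot $t$, draw a labeler $J^t$ uniformly. Independently, *accept* the comparison with probability $\varphi\nu^t(z^t)/(\Lambda\mu^t(z^t))$. Labeler $i=J^t$ receives a *mark* $\xi_i^t$, and the other coordinates of $\xi^t$ are zero.

- *One verdict.* On acceptance, $\xi_i^t\sim\mathrm{Bernoulli}((r_i^t-p^t)^2)$. Otherwise $\xi_i^t=0$.
- *Two verdicts.* On acceptance, request $\tilde p^t$ and draw $\xi_i^t\in\{\pm1\}$ with mean $(r_i^t-p^t)(r_i^t-\tilde p^t)$. Otherwise $\xi_i^t$ is a fair sign.

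**Lemma 2.** *(a) If the reports in slot $t$ are truthful, $(J^t,\xi^t)$ is independent of all earlier slots. With one and two verdicts, respectively,*

$$\mathbb E\xi_i^t=\frac{\varphi}{\Lambda N}\mathbb E_{z\sim\nu^t}(\mathcal P_i^t(z)-p)^2,\qquad \mathbb E\xi_i^t=\frac{\varphi}{\Lambda N}\mathbb E_{z\sim\nu^t}(\mathcal P_i^t(z)-q^t(z))^2,$$

*where $p\sim\mathrm{Bernoulli}(q^t(z))$.*

*(b) A mechanism is strictly truthful if the following holds for all $i$, all $t<T$ and all histories up to the drawing of $z^t$. There is a function $F$, strictly decreasing in $\xi_i^t$ when $J^t=i$, such that under labeler $i$'s belief*

$$\mathbb E\sum_{s>t}w_i^s=\mathbb E\,F\big((J^s,\xi^s)_{s\ge t}\big)$$

*for every report $r_i^t$, when all other current and future reports are truthful.*

### B. Mechanism Design with One Verdict

**Definition 5 (Discounted Barrier Mechanism).** Use the one-verdict audit with $\varphi=1$. Let $\eta=N\sqrt{\ln T/T}$ and $\gamma=\eta(\Lambda-1)^2/(\Lambda N)$. Starting from $X^1=0$, set

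$$w_i^t=\frac1{X_i^t+\lambda^t},\qquad X^{t+1}=(1-\gamma)X^t+\eta\xi^t,$$

where $\lambda^t>-\min_iX_i^t$ is the unique number that makes the weights sum to one.

**Theorem 2.** *In every $\Lambda$-bounded loop with $\Lambda\le2$, this mechanism is strictly truthful and*

$$R(T)\le N(\Lambda-1)^2T+10N\sqrt{T\ln T}.$$

A direct change of measure would cost order $(\Lambda-1)T$. The square comes from the gain of averaging and from a negative regret term proportional to $\sum_t1/w_k^t$, which the discount creates. A related negative term for the log barrier appears in [18].

In the DPO loop with $\beta\ge1$, we have $\Lambda-1\le1/\beta$. For fixed $N$, Theorems 1 and 2 therefore show that the optimal long-run average regret with one verdict is $\Theta(\beta^{-2})$.

### C. Mechanism Design with Two Verdicts

With two verdicts, a truthful labeler expects his own marks to be fair signs on every question. We let on-policy performance affect the weights only after *every* labeler has failed a fresh test of this prediction. Until then, we average the labelers who have not failed, as in the halving algorithm [19].

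**Definition 6 (Refutation Mechanism).** Use the two-verdict audit. Let

$$\tau=\ln(4NT^2),\quad \varepsilon=1/T,\quad K=(\Lambda^4N\tau T^2/\varphi^2)^{1/3},\quad L=\lceil K\rceil,$$

and divide time into epochs of $L$ slots, the last possibly shorter.

1. At the start of an epoch, compute the probability vector $v$ with $v_i\propto\exp\big(-\frac1{2L}\sum_s(r_i^s-p^s)^2\big)$. The sum runs over the slots of all earlier epochs.
2. A labeler is *refuted* for the rest of the epoch once, for some $n\ge1$, his first $n$ marks in that epoch sum to at least $\sqrt{2n\tau}$. Let $\chi(n)$ be the probability that this happens within $n$ fair signs.
3. At the start of slot $t$, let $A^t$ be the set of unrefuted labelers, and let $n_i^t$ count labeler $i$'s marks in the epoch. Put
$$\psi_i^t=\frac{\mathbf 1\{i\notin A^t\}-\chi(n_i^t)}{1-\chi(n_i^t)},\qquad \Psi^t=\prod_i\psi_i^t .$$
4. Let $\bar w^t$ be uniform on $A^t$, or on all labelers if $A^t=\emptyset$. Let $e^t$ be the probability vector with $e_i^t\propto2-\xi_i^{t-1}$, where $\xi^0=0$. Use the weights
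$$w_i^t=(1-\varepsilon)\bar w_i^t+(1-2\varepsilon)\Psi^t\big(v_i-\tfrac1N\big)+\varepsilon e_i^t.\tag{2}$$

Only $v$ can be steered. Its coefficient $\Psi^t$ equals one when everybody is refuted, yet each labeler expects it to be exactly zero in future epochs. Failing the test on purpose does not help either, since the last unrefuted labeler already holds almost all the weight. The final term makes the incentives strict.

**Theorem 3.** *In every $\Lambda$-bounded loop, (2) defines a probability vector, the mechanism is strictly truthful, and*

$$R(T)\le14(1+\ln N)\big(\Lambda^4N\varphi^{-2}\ln(4NT^2)\big)^{1/3}\,T^{2/3}.$$

*It requests at most $\varphi T$ second verdicts in expectation.*

For fixed $\Lambda$, the choice $\varphi=1$ gives regret $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$. The choice $\varphi=T^{-1/4}$ is still efficient and uses at most $T^{3/4}$ second verdicts in expectation. On the hard instances of Theorem 1, the verdicts are deterministic, so the second verdict just repeats the first. There it helps only by changing incentives.

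*Batches.* Suppose each slot has $m$ comparisons, each with a $\Lambda$-bounded law, and their losses are averaged. Audit one of them chosen uniformly. Theorems 2 and 3 then hold with the same proofs, averaged over the batch. Theorem 1 holds with $T/m$ in place of $T$. To see this, pad each slot with $m-1$ prompts that have two responses of equal feature, on which all preferences and verdicts equal 1.

## V. Conclusion

When the trained policy generates the questions, truthful weighting with one verdict per comparison can force linear regret, of order $T/\beta^2$ in the DPO loop. An occasional second verdict restores sublinear regret with exact truthfulness. We have not determined the optimal dependence on $N$ with one verdict, or whether the exponent $2/3$ can be improved with two. Theorem 3 also relies on the belief model of [1], in which a labeler does not revise his beliefs in light of verdicts or other reports.

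## Appendix

### A. Proof of Proposition 1

Let all preferences equal $\frac12$, except that labeler 1 has preference 1 on type $+$ in slot 2. Suppose he reports $\frac12+d$ in slot 1 and is truthful afterwards. Then $\mathbb EW_1^2=1-\alpha(\frac14+d^2)$, and for $t\ge3$,

$$\mathbb EW_1^t=\Big(1-\alpha\big(\tfrac14+d^2\big)\Big)\Big(1-\tfrac\alpha4\big(1-g(\tfrac12+\tfrac dN)\big)\Big)\big(1-\tfrac\alpha4\big)^{t-3}.$$

By (1), $g'(\frac12)=1/\beta>0$. Hence $\mathbb E\sum_tW_1^t$ has a positive derivative at $d=0$. ∎

### B. Proof of Lemma 1

Let $G(b)=\mathbb E_{C_b}S$. By properness, $G$ is the maximum of the affine functions $b\mapsto bS(r,1)+(1-b)S(r,0)$, whose slopes are bounded. So $G$ is convex and Lipschitz, and for almost every $r$ we have Savage's formula [17]

$$S(r,p)=G(r)+(p-r)G'(r).$$

Since $(G-rG')/r^2=-(G/r)'$, integration and symmetry give

$$\mathbb E_{M_+}S=2G(\tfrac12)-G(1),\qquad \mathbb E_{M_-}S=2G(\tfrac12)-G(0).\tag{3}$$

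Thus $\mathbb E_{D_\pm}S=G(\frac12)$. ∎

### C. Proof of Theorem 1

Let $H$ be the law under which $p=1$ and $r$ is uniform on $(\frac12,1)$. In the notation above, integration by parts gives $\mathbb E_HS=4\int_{1/2}^1G-G(\frac12)$.

Say that a finite signed measure $\lambda$ on $[0,1]$ *represents* a law $D$ if $\mathbb E_DS=\int G\,d\lambda$ for all proper $S$. By the last identity and (3), every finite mixture of the laws $C_b$, $M_\pm$ and $H$ has a representing measure. By Lemma 1, the point mass at $\frac12$ represents each of $D_+$, $D_-$ and $C_{1/2}$. All these laws give probability zero to the pairs $(0,1)$ and $(1,0)$. We call every other pair *admissible*.

**Step 1: Expected weight depends only on the representing measures.** Let labelers $2,\dots,N$ have preference $\frac12$ everywhere and report truthfully. A *cell* is an odd slot, or an even slot together with a type. Order the cells by slot, with $+$ before $-$.

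A *table* assigns an entry $(r_c,p_c)$ to each cell $c$. Let $\Phi\in[0,T]$ be the expected value of $u_1$, as a function of the table, when labeler 1's report and the verdict are read from each visited cell.

Fix a cell $c$ in slot $t$, admissible entries for all earlier cells, and numbers $b_d$ for all later cells $d$. Let $S(r,p)$ be the expectation of $\Phi$ when $c$ has entry $(r,p)$ and the later entries are independent with laws $C_{b_d}$. We claim that $S$ is proper.

Write $S=S_0+\sum_\zeta S_\zeta$. Here $\zeta$ ranges over the sequences of $t$ comparisons that end in cell $c$, and $S_\zeta$ is the contribution of the runs that begin with $\zeta$. The contribution $S_0$ of the runs that miss $c$ does not depend on $(r,p)$.

Give labeler 1 preference $r_d$ in each earlier cell $d$, preference $b$ in $c$, and preference $b_d$ in each later cell $d$. Consider the following deviation. He reports $r$ in slot $t$ if the comparisons so far are $\zeta$ and all earlier verdicts agree with the table. Otherwise he is truthful. His expected gain is

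$$\omega_\zeta\,\mathbb E_{p\sim\mathrm{Bernoulli}(b)}\big[S_\zeta(r,p)-S_\zeta(b,p)\big],$$

where $\omega_\zeta$ is the product of the probabilities he assigns to those earlier verdicts. Admissibility gives $\omega_\zeta>0$, and truthfulness makes the gain nonpositive. Dividing by $\omega_\zeta$ and summing over $\zeta$ proves the claim.

Now let the entries be independent and almost surely admissible, with laws represented by measures $\lambda_c$. Let $\Phi^\circ(b)$ be the expectation of $\Phi$ under $\bigotimes_cC_{b_c}$. Applying the claim and Fubini's theorem to one cell at a time, from last to first, gives

$$\mathbb E\Phi=\int\Phi^\circ\,d\Big(\bigotimes_c\lambda_c\Big).\tag{4}$$

**Step 2: Two random instances with the same expected weight.** A table defines an instance in which labeler 1 has preference $r_c$ and $q^t=p_c$ on cell $c$. So $R(T)$ is at least the average regret, against any fixed labeler, on a random table. Put $\kappa=\tanh\frac1{2\beta}=2\sigma(1/\beta)-1$ and $\rho=\kappa/8$. For a law $D$, write $[D]=(1-\rho)D+\rho H$.

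- *Instance A.* All entries are independent with law $[C_{1/2}]$.
- *Instance B.* Each odd slot and the following even slot share an independent fair sign $s$. Given the signs, the entries are independent. The odd cell has law $[D_s]$, the even cell of type $s$ has law $[M_+]$, and the even cell of type $-s$ has law $[C_1]$.

In instance B, condition on the signs. By (4), replacing each $[D_s]$ by $[C_{1/2}]$ leaves $\mathbb E\Phi$ unchanged. After this replacement, the type visited in an even slot is independent of its sign. The visited entry is therefore independent of the past and of the comparison, and has law $[D_+]$. The run has the same law as if all even cells were independent with law $[D_+]$. By (4) again, we may replace these by $[C_{1/2}]$.

Consequently, the average weight withheld from labeler 1,

$$\Delta=\frac1T\,\mathbb E\sum_t(1-w_1^t),$$

is the same in both instances.

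**Step 3: Regret in instance A.** Write $w=w_1^t$, so that $a^t=\frac12+w(r-\frac12)$. If the entry comes from $C_{1/2}$, the aggregate equals labeler 1's report. If it comes from $H$, then

$$(1-a^t)^2-(1-r)^2\ge2(1-w)(1-r)(r-\tfrac12).$$

The entry is independent of $w$, and $\mathbb E_H[2(1-r)(r-\frac12)]=\frac1{12}$. Comparing with labeler 1 gives

$$R(T)\ge\rho\Delta T/12=\kappa\Delta T/96.\tag{5}$$

**Step 4: Regret in instance B.** Consider an odd slot with sign $s$. Its weight $w=w_1^t$ is independent of the sign and the entry.

If the entry comes from $H$, the next type is independent of $s$. Otherwise $s(a^t-\frac12)\ge0$, so the next type is $s$ with probability at least $\frac12$. With probability $(1-\rho)/2$, the entry comes from $C_0$ or $C_1$, and then $a^t=\frac12+sw/2$. Since $\min\{1,\ln\frac{1+w}{1-w}\}\ge w$, in that case (1) gives type $s$ with probability at least

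$$\sigma(w/\beta)\ge\tfrac12+\kappa w/2,$$

by concavity of $\sigma$ on $[0,\infty)$. Altogether,

$$\Pr(\text{next type}=s)\ge\tfrac12+\tfrac14(1-\rho)\kappa\,\mathbb Ew .$$

The mean of $(r-p)^2$ is $\frac14$ under $D_\pm$, $\frac12$ under $M_+$, $0$ under $C_1$, and $\frac1{12}$ under $H$. So labeler 1's expected total loss is at least

$$T\Big(\frac14-\frac\rho6\Big)+\frac{(1-\rho)^2\kappa}{8}\sum_{t\text{ odd}}\mathbb Ew_1^t .$$

Here $(1-\rho)^2\ge\frac34$, and the last sum is at least $T(\frac12-\Delta)$. Since $|a^t-r|\le(1-w_1^t)/2$, the system's loss in slot $t$ is at least labeler 1's loss minus $(1-w_1^t)$. Labeler 2 loses exactly $T/4$. Hence

$$\frac{R(T)}T\ge\frac{3\kappa}{32}\Big(\frac12-\Delta\Big)-\frac\kappa{48}-\Delta.\tag{6}$$

If $\Delta\ge\kappa/48$, then (5) gives $R(T)\ge\kappa^2T/4608$. Otherwise (6) gives $R(T)\ge5\kappa T/1536$, which is larger. ∎

### D. Proof of Lemma 2

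(a) Given the earlier slots, the probability that $z$ is drawn and accepted is $\varphi\nu^t(z)/\Lambda$. This does not depend on the history. Neither does the law of the mark given an accepted $z$, or given rejection. This proves independence. The formulas follow from Definition 4 and the identity $\mathbb E[(r-p)(r-\tilde p)\mid z]=(r-q^t(z))^2$.

(b) By (a), the later audits are independent of everything through slot $t$, and their law does not depend on $r_i^t$. Averaging them out leaves a function of $(J^t,\xi^t)$ that is strictly decreasing in $\xi_i^t$ when $J^t=i$.

Given $J^t\ne i$, the law of $\xi^t$ does not depend on $r_i^t$. Given $J^t=i$, the mark takes two values. Under labeler $i$'s belief, its mean is a constant plus

$$\frac{\varphi\nu^t(z^t)}{\Lambda\mu^t(z^t)}\big(r_i^t-\mathcal P_i^t(z^t)\big)^2 .$$

So the truthful report is uniquely optimal when later play is truthful. The report in slot $T$ affects no weight, and backward induction completes the proof. ∎

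### E. Proof of Theorem 2

**Truthfulness.** Since $\Lambda\le2$, we have $\gamma N\le\eta/2$ and $\gamma<1$. Raising a mark of labeler $i$ raises every later $X_i^t$. This lowers $\lambda^t$, raises all the other weights, and so strictly lowers $w_i^t$. Lemma 2(b) applies with $F=\sum_{s>t}w_i^s$.

**A pathwise bound.** The regret bound exceeds $T$ if $T<8$ or $T<N$, so assume otherwise. Put $V_i^t=1/w_i^t$. Then $V_i^1=N$ and

$$V_i^{t+1}=(1-\gamma)V_i^t+\eta\xi_i^t+c^t,\qquad c^t=\lambda^{t+1}-(1-\gamma)\lambda^t.\tag{7}$$

We have $c^t\le\gamma N$. Otherwise, convexity of the reciprocal would give $w_i^{t+1}<(1-\gamma)w_i^t+\gamma/N$ for all $i$, and the weights would sum to less than one. Hence $V_i^{t+1}-V_i^t\le\frac32\eta$, which implies

$$w_i^t-w_i^{t+1}\le\tfrac32\eta w_i^t,\qquad V_i^{T+1}\le N+\tfrac32\eta T\le NT.\tag{8}$$

Multiply (7) by $w_i^{t+1}$, sum over $i$, and use $u\ge1+\ln u$. This gives

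$$\eta\langle w^{t+1},\xi^t\rangle+c^t\le\gamma N+(1-\gamma)\sum_i\ln(V_i^{t+1}/V_i^t).$$

For any $k$, subtract the identity $\eta\xi_k^t+c^t=V_k^{t+1}-V_k^t+\gamma V_k^t$ and sum over $t$:

$$\sum_t\Big[\eta\big(\langle w^{t+1},\xi^t\rangle-\xi_k^t\big)+\gamma V_k^t\Big]\le\gamma NT+N\ln T+N .$$

Define $Y_k^t=\Lambda N(\langle w^t,\xi^t\rangle-\xi_k^t)+(\Lambda-1)^2/w_k^t$. Multiplying by $\Lambda N/\eta$ and using (8), we obtain

$$\max_k\sum_tY_k^t\le N(\Lambda-1)^2T+4N\sqrt{T\ln T}+\tfrac32\eta\Lambda N\sum_t\langle w^t,\xi^t\rangle.\tag{9}$$

By Lemma 2(a), the last term has expectation at most $\frac32\eta T=\frac32N\sqrt{T\ln T}$.

**From audits to regret.** Let $Z_k^t=(a^t-p^t)^2-(r_k^t-p^t)^2$. Dropping the index $t$, we have $|Z_k|\le2|a-r_k|$ and

$$Z_k=\sum_iw_i(r_i-p)^2-(r_k-p)^2-\sum_iw_i(r_i-a)^2 .$$

Condition on the earlier slots. Since $|\mu-\nu|\le(\Lambda-1)\nu$,

$$\mathbb E_\mu Z_k\le\mathbb E_\nu\Big[\sum_iw_i(r_i-p)^2-(r_k-p)^2\Big]+\mathbb E_\nu\Big[2(\Lambda-1)|a-r_k|-w_k(a-r_k)^2\Big].$$

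The second bracket is at most $(\Lambda-1)^2/w_k$. By Lemma 2(a), $Z_k^t-Y_k^t$ therefore has nonpositive conditional mean. Given the past, it lies in an interval of length $2+2\Lambda N\le5N$. Hoeffding's lemma and the exponential-moment bound for a maximum give

$$\mathbb E\max_k\sum_t(Z_k^t-Y_k^t)\le5N\sqrt{T\ln N/2}\le4N\sqrt{T\ln T}.$$

Adding (9) proves the theorem. ∎

### F. Proof of Theorem 3

**Validity.** Each slot is accepted with probability $\varphi/\Lambda$, which bounds the number of second verdicts. Hoeffding's inequality and a union bound give $\chi(n)\le Te^{-\tau}=1/(4NT)$ for $n\le T$. Thus $\psi_i^t=1$ for a refuted labeler, and $|\psi_i^t|\le\delta:=\varepsilon/(2N)$ for an unrefuted one.

The weights in (2) sum to one. If $A^t\ne\emptyset$, they are nonnegative because $|\Psi^t|\le\delta$ and $e_i^t\ge1/(2N)$. If $A^t=\emptyset$, then

$$w_i^t=(1-2\varepsilon)v_i+\varepsilon/N+\varepsilon e_i^t\ge0.\tag{10}$$

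**Truthfulness.** Fix a labeler $i$, a slot $t<T$ and a history. Let $s$ be a slot in a later epoch. Condition on everything before that epoch, which fixes its vector $v$, and on the indices $J$ drawn within it. By Lemma 2(a), the marks in that epoch are independent. Under labeler $i$'s belief, his own marks are fair signs. So $\psi_i^s$ has mean zero and is independent of the other factors of $\Psi^s$. The middle term of (2) therefore has expectation zero, whatever he reports in slot $t$.

Let $F$ be $\sum_{s>t}w_i^s$ with these middle terms of later epochs deleted. The current epoch's $v$ is already fixed, so $F$ is a function of the audits alone.

Raising $\xi_i^t$ leaves the counts $n_k^s$ and the other labelers' status unchanged. It can only change labeler $i$'s status in a slot from unrefuted to refuted. Such a change does not increase the sum of the first two terms of (2):

- If another labeler is unrefuted, the first term falls by at least $(1-\varepsilon)/N$. The second changes by at most $2\delta=\varepsilon/N$.
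- If all others are refuted, the sum falls from at least $1-\varepsilon-\delta\ge1-\frac54\varepsilon$ to $(1-2\varepsilon)v_i+\varepsilon/N\le1-\frac32\varepsilon$.

Finally, when $J^t=i$, the term $e_i^{t+1}=(2-\xi_i^t)/(2N-\xi_i^t)$ is strictly decreasing in the mark. So $F$ is strictly decreasing in $\xi_i^t$, and Lemma 2(b) applies.

**Regret of the vectors $v$.** The bound to be proved is $14K(1+\ln N)$, so we may assume $K\le T/2$. Then $N\tau\le T/8$, and hence $4N\tau\le K\le L\le2K\le T$.

We apply the argument of [20] to whole epochs. For one epoch and a probability vector $u$, let $\mathcal L(u)=\sum_t(\langle u,r^t\rangle-p^t)^2$, and let $\mathcal L_i$ be labeler $i$'s loss. The function $a\mapsto e^{-(a-p)^2/2}$ is concave on $[0,1]$. So $e^{-\mathcal L(u)/(2L)}$ is concave, being a geometric mean of $L$ positive concave functions, padded by ones in a short epoch. It follows that

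$$e^{-\mathcal L(v)/(2L)}\ge\sum_iv_ie^{-\mathcal L_i/(2L)}.$$

The product of the right sides over the epochs telescopes to $\frac1N\sum_i\exp\big(-\frac1{2L}\sum_{t\le T}(r_i^t-p^t)^2\big)$. Thus the predictions $\langle v,r^t\rangle$ have regret at most $2L\ln N$ on every run.

**Cost of waiting for refutation.** Let $d_i^t=\mathbb E_{z\sim\nu^t}(\mathcal P_i^t(z)-q^t(z))^2$. Let $\Gamma^t\le1$ be the expected loss of $a^t$ minus that of $\langle v,r^t\rangle$, given the earlier slots. If $A^t=\emptyset$, then (10) gives $\Gamma^t\le4\varepsilon$. Otherwise, by convexity and $\mu^t\le\Lambda\nu^t$,

$$\Gamma^t\le\mathbb E_{\mu^t}(a^t-q^t)^2\le\sum_iw_i^t\,\mathbb E_{\mu^t}(\mathcal P_i^t-q^t)^2\le\Lambda\langle\bar w^t,d^t\rangle+\delta+\varepsilon.\tag{11}$$

Put $h=2\sqrt{L\tau/N}\le L/N$. Each of the sequences $(\xi_i^s)_s$ and $(\mathbf 1\{J^s=i\})_s$ has independent terms of variance at most $1/N$, lying within 2 of their means. By Bernstein's inequality, a sum of at most $L$ such terms deviates from its mean by more than $h$ in a given direction with probability at most

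$$\exp\Big(-\frac{h^2}{2(L/N+2h/3)}\Big)\le e^{-\tau}.$$

So outside an event of probability $2NTe^{-\tau}=1/(2T)$, we have for all $i$ and $t$

$$n_i^t\le\frac{2L}N,\qquad \sum_s\xi_i^s\ge\frac\varphi{\Lambda N}\sum_sd_i^s-h,$$

where the sums run over the slots before $t$ in its epoch.

Assume these inequalities hold. If $i\in A^t$, his marks sum to at most $\sqrt{2n_i^t\tau}\le h$. Hence the total of $d_i^t$ over the slots of an epoch in which $i\in A^t$ is at most

$$2h\Lambda N/\varphi+1\le Q:=5\Lambda\sqrt{NL\tau}/\varphi .$$

Order the labelers by how long they stay unrefuted in the epoch, longest first. While the $k$-th is unrefuted, his weight in $\bar w^t$ is at most $1/k$. Therefore $\langle\bar w^t,d^t\rangle$ sums to at most $Q(1+\ln N)$ over the slots of the epoch with $A^t\ne\emptyset$.

There are at most $2T/L$ epochs, and the exceptional event contributes at most $\frac12$ to $\mathbb E\sum_t\Gamma^t$. With (11), we conclude that

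$$R(T)\le2L\ln N+\frac{2T}L\Lambda Q(1+\ln N)+\frac92\le4K\ln N+10K(1+\ln N)+4K .$$

The right side equals $14K(1+\ln N)$. ∎
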